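# The Number of Coordinate Descent Sweeps for the Sparse Logistic Group Lasso

Claude

*Autonomous unpublished manuscript*

**Abstract**

Meier, van de Geer and Bühlmann compute the logistic Group Lasso with two cyclic block coordinate algorithms, for which they prove convergence without a rate. We study how far this can be improved when the statistical problem is easy. Suppose that there are $G$ groups of bounded size, that the truth and the solution involve at most $N_0$ of them, and that the usual noise, compatibility and boundedness conditions hold. From a warm start on a geometric grid, both algorithms then reduce the optimization error by a factor $\epsilon$ in $O(N_0G\log(1/\epsilon))$ sweeps. We construct examples which attain this order whenever $N_0$ lies between a constant and $G/2$ and $\epsilon\le cN_0^{-4}$. In these examples the estimator selects exactly the true model, while the iterates miss all but four true predictors and contain a fixed fraction of the false ones. A second construction, with bounded $N_0$, tolerates sampling noise. It forces a number of sweeps of order at least $\min\{G,(n/\log(nG))^{1/17}\}$ at a small fixed accuracy, on an i.i.d. sample of size $n$. The logistic examples have weak signals, and all examples use ordinary cycling in an unfavourable order.

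**Keywords:** Compatibility condition, Coordinate descent algorithm, Group Lasso, Lower bound, Over-relaxation, Warm start.

## 1 Introduction

The Group Lasso (Yuan and Lin, 2006) selects among $G$ predefined groups of variables. For logistic regression with log-likelihood $\ell$, the estimator $\widehat\beta_\lambda$ minimizes

$$S_\lambda(\beta)=-\ell(\beta)+\lambda\sum_{g=1}^G\sqrt{df_g}\,\|\beta_g\|_2,$$

where $df_g$ is the size of the $g$th group. Meier *et al.* (2008) compute it by cycling through the groups. They work on a decreasing grid of penalty parameters and start each problem at the previous solution. They prove that all limit points are minimizers, and they report that a few sweeps suffice in practice to approach the optimal objective value and model size. Their statistical analysis assumes a sparse truth with $N_0$ active groups and a lower bound on the eigenvalues of the design. One may hope that the same assumptions explain the small number of sweeps. The question also arises for cyclic algorithms for the ordinary Lasso (Friedman *et al.*, 2010).

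Several results encourage this hope. Under restricted strong convexity and smoothness, proximal gradient methods have rates governed by the sparsity rather than the dimension (Agarwal *et al.*, 2012; Xiao and Zhang, 2013). Zhao *et al.* (2018) prove such a result for pathwise coordinate optimization under sparse eigenvalue conditions. They note that cyclic selection may admit too many variables, and they modify the selection rule. For the cyclic rule itself, Saha and Tewari (2013) obtain rates under an isotonicity assumption. Klopfenstein *et al.* (2020) show that, under nondegeneracy, the active set is eventually identified and convergence is linear from then on.

The closest lower bound is that of Sun and Ye (2021). For an unpenalized quadratic in $G$ variables, with unit diagonal and smallest eigenvalue bounded below, cyclic descent can need of order $G^2\log(1/\epsilon)$ sweeps. General upper bounds are given by Beck and Tetruashvili (2013), Hong *et al.* (2017) and Li *et al.* (2018). Gladin and Ibodova (2026) give bounds for individual box-constrained quadratics. The example of Sun and Ye has no thresholding, and placing it on the active set of a sparse problem yields only the factor $N_0^2$. To our knowledge, it was not known whether variables that are inactive at the solution can force more.

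This article shows that they can, and that the correct factor is $N_0G$. We prove an upper bound of order $N_0G\log(1/\epsilon)$ for sparse solutions under conditions (B1)–(B3) below, which allow $G\gg n$. Our main result is a matching lower bound for $C\le N_0\le G/2$ and $\epsilon\le cN_0^{-4}$. It holds for both algorithms, started at the exact solution for the preceding grid point. A second lower bound shows that, for bounded $N_0$, slow convergence survives sampling noise at polynomial sample sizes. In both constructions, large batches of irrelevant predictors enter and leave the model in turn, with almost no decrease of the objective. While they circulate, they keep the relevant predictors out.

Section 2 gives the setting and the main results. Section 3 describes the construction, and Section 4 discusses its scope. The proofs are collected in the Appendix.

## 2 Coordinate Descent for the Logistic Group Lasso

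### 2.1 Model Setup

The data are $(x_i,y_i)$, $i=1,\dots,n$, with $y_i\in\{0,1\}$ not all equal. The linear predictor is $\eta_\beta(x_i)=\beta_0+\sum_gx_{i,g}^T\beta_g$. The blocks of the design matrix satisfy $X_g^TX_g=nI_{df_g}$. We put

$$\mu=\lambda/n,\qquad R_n=-\ell/n,\qquad F=S_\lambda/n.$$

The intercept is block $0$ and is not penalized. With $df_0=1$, define

$$|h|=\sum_{g=0}^G\sqrt{df_g}\,\|h_g\|_2,\qquad \|h\|_n^2=\frac1n\sum_{i=1}^n\eta_h(x_i)^2.$$

Assumptions (A1)–(A3) of Meier *et al.* (2008) concern the population. They require that the true probabilities stay away from $0$ and $1$, that $\mathbb E[xx^T]$ has a positive smallest eigenvalue, and that the normalized predictors are bounded. An algorithm only sees the sample, so we use the sample conditions on which oracle inequalities are usually proved (see Bühlmann and van de Geer, 2011). Let $J$ consist of the intercept and at most $N_0\ge1$ groups.

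**(B1)** Some $\beta^0$ vanishing outside $J$ satisfies $\max_i|\eta_{\beta^0}(x_i)|\le H$ and $\|\nabla_gR_n(\beta^0)\|_2\le\mu\sqrt{df_g}/2$ for $g=0,\dots,G$.

**(B2)** $\nu^2|h_J|^2\le N_0\|h\|_n^2$ whenever $|h_{J^c}|\le4|h_J|$.

**(B3)** $\max_{i,g}\|x_{i,g}\|_2\le K$ and $KN_0\mu\le c_1$.

Unless another dependence is stated, $c$ and $C$ are positive absolute constants whose values may change from line to line.

### 2.2 Algorithms

A *sweep* updates the blocks $0,1,\dots,G$ in this order. *Block coordinate descent* minimizes $F$ exactly over the current block.

*Block coordinate gradient descent* (Tseng and Yun, 2009) replaces $R_n$, on the current block, by a quadratic approximation with scalar curvature. The curvature is the larger of $c_*/n$ and the largest diagonal entry of the block Hessian, where $0<c_*\le n/4$. Minimizing the penalized approximation gives a direction. The step length is the first of $1,1/2,1/4,\dots$ which passes the Armijo test with constant $0.1$. These are the standard line search settings in Meier *et al.* (2008).

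We write $\mathcal E_k$ for the value of $F-\min F$ after $k$ sweeps. The smallest $\lambda$ at which the solution contains only the intercept is denoted by $\lambda_{max}$.

### 2.3 Upper Bound

**Theorem 2.1.** *Let $\Gamma>0$. There are $c_1,c,C>0$, depending only on $H$, $\nu$, $\Gamma$ and $\max_gdf_g$, such that the following holds for both algorithms under (B1)–(B3), provided that $\mathcal E_0\le\Gamma N_0\mu^2$.*

*(a) For all $k\ge1$,*
$$\mathcal E_k\le CN_0\mu^2\,\frac{N_0G}{k}.$$

*(b) If some minimizer of $F$ vanishes outside $J$, then*
$$\mathcal E_k\le\mathcal E_0\exp\Big(-\frac{ck}{N_0G}\Big).$$

*For $0<q<1$, the same conclusions hold when the starting value is $\widehat\beta_{\lambda/q}$, with constants depending on $q$ in place of $\Gamma$.*

The quantity $N_0\mu^2$ is the order of the usual bound on the statistical error.

### 2.4 Lower Bounds

All groups in our examples have size one, so the examples also apply to the logistic Lasso. The columns of the design matrix are centred and standardized.

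**Theorem 2.2.** *There are absolute constants $c,C,\nu>0$ with the following property. Let $C\le N_0\le G/2$, $0<q<1$ and $T\ge2$, and put*

$$\zeta=\min\Big\{1,\frac{1-q}{qN_0^2}\Big\}.\tag{2.1}$$

*There are a dataset with $G$ predictors and a set $S$ of $N_0$ predictors such that, at $\lambda=q\lambda_{max}$, conditions (B1) and (B2) hold with $J=S\cup\{0\}$ and $H=1$, and $KN_0\mu$ is as small as desired. For both algorithms, started at $\widehat\beta_{\lambda_{max}}$, the following statements hold.*

*(a) The minimizer is unique and has active set $S$. For every predictor $g\notin S$,*
$$|\nabla_gR_n(\widehat\beta_\lambda)|\le\big[1-c\zeta\exp\{-CT/(N_0G)\}\big]\mu.$$

*(b) After each of the sweeps $1,\dots,T$, at least $N_0-4$ coefficients in $S$ are zero and at least $G/13$ coefficients outside $S$ are non-zero.*

*(c) We have $\mathcal E_0\le C(1/q-1)^2\mu^2$ and, for $2\le k\le T$,*
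$$c\,\zeta^2N_0\mu^2\exp\Big(-\frac{Ck}{N_0G}\Big)\le\mathcal E_k\le C\zeta^2N_0\mu^2.$$

*The data can be chosen in either of two ways.*

*(I) They are deterministic, and $n$ is any even number with $n\ge C(N_0+\sqrt G)$.*

*(II) They are an i.i.d. sample from a well-specified model with support $S$ which satisfies (A1)–(A3) and $\mathbb E[xx^T]\succeq\nu^2I$. The conclusions then hold with probability tending to one as $n\to\infty$, with the model fixed.*

**Corollary 2.1.** *Fix $q\in[1/2,1)$, and let $C\le N_0\le G/2$ and $\epsilon\le cN_0^{-4}$. Consider the problems covered by Theorem 2.1(b) with $H=1$, the constant $\nu$ of Theorem 2.2 and a fixed bound on the group sizes. For either algorithm, started at $\widehat\beta_{\lambda/q}$, the worst-case number of sweeps needed to reach $\mathcal E_k\le\epsilon\mathcal E_0$ is*

$$\Theta\big(N_0G\log(1/\epsilon)\big).$$

The corollary includes the grid ratio $q=0.96$ of Meier *et al.* (2008).

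**Remark 2.1.** For a cold start, the factor $N_0G$ requires neither high accuracy nor a nearly degenerate solution. Take $q=1/(1+N_0^2)$ and $T=N_0G$, so that $\zeta=1$. The inactive predictors then satisfy their optimality conditions with a constant relative margin. Nevertheless, $\mathcal E_k$ stays of order $N_0\mu^2$ from sweep $2$ to sweep $N_0G$.

The sample size in case (II) is not quantified. The next result is quantitative and includes the case $G\gg n$.

**Theorem 2.3.** *There are absolute constants $N_0$ and $\nu$, and for each $q\in(0,1)$ there are $c,C>0$, such that the following holds whenever*

$$m_*=\min\big\{G,\,(n/\log(nG))^{1/17}\big\}\ge C.$$

*There is a well-specified model with $G$ predictors and a support $S$ of size $N_0$ which satisfies (A1)–(A3) and $\mathbb E[xx^T]\succeq\nu^2I$. With probability at least $1-1/n$, an i.i.d. sample of size $n$ has the following properties at $\lambda=q\lambda_{max}$.*

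*(a) Conditions (B1)–(B3) hold with $J=S\cup\{0\}$ and $H=1$. The minimizer is unique, has active set $S$, and satisfies $|\nabla_gR_n(\widehat\beta_\lambda)|\le(1-c)\mu$ for $g\notin S$.*

*(b) For both algorithms, started at $\widehat\beta_{\lambda_{max}}$, and all $1\le k\le cm_*$, we have $\mathcal E_k\ge c\mathcal E_0$. After each of these sweeps, at least $N_0-4$ true predictors are missing and at least $cm_*$ false predictors are present.*

We have not tried to optimize the exponent $1/17$.

## 3 Construction

We first construct a slow instance of the least squares Lasso,

$$\mathcal F(\theta)=\tfrac12(\theta-\theta^*)^TA(\theta-\theta^*)+\|\theta\|_1,\tag{3.1}$$

where $A$ is a correlation matrix.

### 3.1 Batches

Suppose that $m$ active coordinates each move by about $1/m$. Together they can move the fit by a constant amount, while the objective decreases by only about $1/m$. This effect is familiar from Kaczmarz's method on equally spaced lines (see Oswald and Zhou, 2017), and it also underlies the example of Sun and Ye (2021). We need an exact version which respects the signs of the coefficients.

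**Lemma 3.1.** *Let $m\ge C$ be even, let $a\in[1/2,2]$, and suppose that $14\le m\log(a/b)\le30$. There are an $m\times m$ matrix $B=I+L+L^T$, with $L$ strictly lower triangular, and vectors $u,\varphi$ such that*

$$(I+L)u=a\varphi,\qquad L^Tu=b\varphi,\qquad u^T\varphi=1,\qquad B\succeq\tfrac12I+c\mathbf 1\mathbf 1^T.\tag{3.2}$$

*Moreover, $c/m\le u_j\le C/m$ for all $j$, $c/m\le\varphi_j\le C$ for $j<m$, and $\varphi_m=0$.*

A *batch* is a set of $m$ consecutive predictors with correlation matrix $B$. It has *amplitude* $z$ when its coefficient vector is $zu$.

We use at most six batches, with parameters $(a_v,b_v)$. Let $Q$ be symmetric with $Q_{vv}=a_v+b_v$, and give distinct batches $v,w$ the cross-correlation matrix $Q_{vw}\varphi_v\varphi_w^T$. We will arrange the other terms so that a pass through batch $v$ replaces $z_v$ by the unique $z_v'\ge0$ for which

$$\gamma:=a_vz_v'+b_vz_v+\sum_{w\ne v}Q_{vw}z_w\ge0,\qquad z_v'\gamma=0.\tag{3.3}$$

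This is projected over-relaxation (Cryer, 1971) with relaxation factor $1+b_v/a_v=2-O(1/m)$. Thus exact coordinate minimization can imitate an almost undamped iteration.

### 3.2 Slow Orbits

Apply (3.3) cyclically, starting from $z^1\ge0$. We call the orbit *$M$-slow* if the following hold with absolute constants.

**(S1)** $|Q_{vw}|\le C$, $Q\succeq(c/M)I$ and $(z^1)^TQz^1\le C/M$.

**(S2)** All amplitudes are at most $1$, and $\gamma\le C/M$ at every visit.

**(S3)** During the first $k$ cycles, $\sum_vz_v\ge c\exp\{-Ck/(mM)\}$.

For a first example, take four batches labelled modulo $4$ and visited in the order $3,2,1,0$. With $\rho=\exp(-20/m)$, put

$$a_i=1,\qquad b_i=\rho,\qquad Q_{i,i\pm1}=-\rho,\qquad Q_{i,i+2}=1.\tag{3.4}$$

The eigenvalues of $Q$ are $2-\rho$, $\rho$, $\rho$ and $2+3\rho$. Suppose that only batch $i$ is non-zero, with amplitude $z$. Then:

- batch $i+2$ stays at zero, with $\gamma=z$;
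- batch $i+1$ enters with amplitude $\rho z$;
- batch $i$ leaves, with $\gamma=\rho(1-\rho)z$.

The same three steps then repeat with $i+1$ in place of $i$. Starting with amplitude one on batch $1$, we obtain a $1$-slow orbit.

To gain the factor $N_0$, we spread each transfer over $M$ cycles without increasing the order of the relative loss per transfer.

**Lemma 3.2.** *If $C\le M\le cm$, there is an $M$-slow orbit on six batches whose parameters satisfy the assumptions of Lemma 3.1.*

### 3.3 The Sparse Problem

We add $N$ relevant predictors, each having correlation about $1/N$ with every batch predictor. They cannot enter as long as the batches carry enough mass. Five further predictors put the algorithm on the slow orbit during the first sweep.

**Proposition 3.1.** *Let $C_0$ be a sufficiently large absolute constant. Suppose that an $M$-slow orbit on $\iota\le6$ batches is given, with $M\le m$. Let $C_0M\le N\le2C_0M$, $N_0=N+4$, $G\ge\iota m+N_0+1$, $0<q<1$ and $T\ge2$, and define $\zeta$ by (2.1). There are a $G\times G$ correlation matrix $A\succeq cI$, a vector $\theta^*$ with support $S$ of size $N_0$ and $\|A\theta^*\|_\infty=1/q$, and a number $\delta=c\zeta\exp\{-CT/(mM)\}$, such that the following hold for cyclic coordinate descent on (3.1), started at zero.*

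*(a) The minimizer $\bar\theta$ has support $S$, and $|\{A(\bar\theta-\theta^*)\}_j|\le1-\delta/2$ for $j\notin S$.*

*(b) In each of the sweeps $1,\dots,T$, $N$ coordinates of $S$ remain zero. When they are visited, their partial derivatives in the quadratic term have absolute value at most $1-\delta$. After each of these sweeps, at least $m$ coordinates outside $S$ are positive.*

*(c) The initial error is at most $C(1/q-1)^2$. For $2\le k\le T$, the error after $k$ sweeps lies between $c\zeta^2N_0\exp\{-Ck/(mM)\}$ and $C\zeta^2N_0$.*

**Remark 3.1.** Since $A\succeq cI$, drawing coordinates uniformly at random reduces the expected error in (3.1) by a factor $\epsilon$ within $O(G\log(1/\epsilon))$ updates (Richtárik and Takáč, 2014). This corresponds to $O(\log(1/\epsilon))$ sweeps. The whole factor $N_0G$ is therefore a cost of the cyclic order.

### 3.4 Passage to Logistic Regression

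Consider a dataset with centred and standardized columns whose entries are bounded by $K$. For $\tau>0$, put

$$\omega=\tau K+|\bar y-\tfrac12|+\max_{j,l}\Big|\Big(\frac{X^TX}n-A\Big)_{jl}\Big|+\Big\|\frac{4X^T(y-\bar y\mathbf 1)}{n\tau}-A\theta^*\Big\|_\infty.\tag{3.5}$$

We use the coordinates $\beta_0=\log\{\bar y/(1-\bar y)\}+\tau\theta_0$ and $\beta_j=\tau\theta_j$, in which $\widehat\beta_{\lambda_{max}}$ is the origin. We extend $\mathcal F$ to the intercept by adding $\theta_0^2/2$.

**Lemma 3.3.** *Let $\|A\theta^*\|_\infty=1/q$, $\lambda=q\lambda_{max}$ and $\Lambda\ge1$. If $\omega$ is small enough, the following hold on $\{\|\theta\|_1\le\Lambda\}$. The smallness condition and the implied constants depend only on $\Lambda$ and $q$.*

*(a) We have $4\mu/\tau=1+O(\omega)$. The gradients of the smooth parts of $4F/\tau^2$ and $\mathcal F$ differ by $O(\omega)$ in each coordinate.*

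*(b) An update of either algorithm is an exact coordinate minimization of $\mathcal F$ plus a linear term with slope $O(\omega)$. This term may depend on the update.*

## 4 Discussion

Sparsity, compatibility and warm starts give the algorithms of Meier *et al.* (2008) a linear rate, even when $G\gg n$. They do not give a rate free of the dimension. At high accuracy the worst-case factor is exactly $N_0G$. An explanation of the few sweeps seen in practice must therefore use further properties of the design or of the update order. In our i.i.d. examples, the largest eigenvalue of $\mathbb E[xx^T]$ grows with the batch size, which (A1)–(A3) permit.

The results have some limits. The logistic examples have weak signals, so that the likelihood is nearly quadratic. The least squares examples of Proposition 3.1 can be rescaled to any signal strength. We prove quantitative stability only for the orbit (3.4). For a warm start, a small fixed relative accuracy and growing $N_0$, our bounds leave a gap between $G$ and $N_0G$. Finally, we do not treat active set strategies, which change the order of the visits.

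## A Appendix

### A.1 Proof of Theorem 2.1

Constants here may depend on the quantities listed in the theorem. Step 1 is the standard localization argument for penalized likelihoods. Step 3 follows the usual combination of sufficient decrease and a bound on the remaining error (Hong *et al.*, 2017), but measures distances in the norm $|\cdot|$.

Let $\kappa>0$ be the minimum of the logistic variance function on $[-H-1,H+1]$. For all $\beta,\beta',h$,

$$|\{\nabla R_n(\beta)-\nabla R_n(\beta')\}^Th|\le\tfrac14\|\beta-\beta'\|_n\|h\|_n,\qquad \|h\|_n\le\sum_g\|h_g\|_2.\tag{A.1}$$

*Step 1: localization.* Let $\mathcal L=\{\beta:F(\beta)\le F(\beta^0)+\Gamma N_0\mu^2\}$. This convex set contains $\beta^0$, all minimizers and all iterates. Suppose that $\beta\in\mathcal L$ and that $h=\beta-\beta^0$ satisfies $|h|\le1/K$. Then $\max_i|\eta_h(x_i)|\le1$, and (B1) gives

$$\kappa\|h\|_n^2+\mu|h_{J^c}|\le3\mu|h_J|+2\Gamma N_0\mu^2.$$

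Either $|h_J|\le2\Gamma N_0\mu$, or (B2) applies and yields $|h_J|\le4N_0\mu/(\kappa\nu^2)$. In both cases,

$$|\beta-\beta^0|\le CN_0\mu,\qquad\|\beta-\beta^0\|_n^2\le CN_0\mu^2.\tag{A.2}$$

For small $c_1$, the first bound is less than $1/K$. By convexity, (A.2) therefore holds on all of $\mathcal L$. In particular, $h^T\nabla^2R_n\,h\ge\kappa\|h\|_n^2$ on $\mathcal L$.

*Step 2: growth.* Suppose that a minimizer $\widehat\beta$ vanishes outside $J$. Let $\beta$ be an iterate, $h=\beta-\widehat\beta$ and $\mathcal E=F(\beta)-F(\widehat\beta)$. Then $\mathcal E\ge\kappa\|h\|_n^2/2$. By convexity, (B1) and (A.1),

$$\mathcal E\ge\tfrac12\mu|h_{J^c}|-\tfrac32\mu|h_J|-\tfrac14\|\widehat\beta-\beta^0\|_n\|h\|_n.$$

Using (A.2) and $\mathcal E\le\Gamma N_0\mu^2$, we get $|h_{J^c}|\le3|h_J|+C\sqrt{N_0\mathcal E}$. If $|h_J|$ exceeds the last term, (B2) applies. In either case,

$$|\beta-\widehat\beta|^2\le CN_0\mathcal E.\tag{A.3}$$

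*Step 3: one sweep.* Let $\beta$ and $\beta'$ be the iterates after $k$ and $k+1$ sweeps, and put $D=\mathcal E_k-\mathcal E_{k+1}$. We claim that, for any minimizer $\widehat\beta$,

$$\mathcal E_k\le CD+C\sqrt{GD}\,\max\{|\beta-\widehat\beta|,|\beta'-\widehat\beta|\}.\tag{A.4}$$

For exact block minimization, put $d=\beta'-\beta$. Blockwise strong convexity gives $D\ge(\kappa/2)\sum_g\|d_g\|_2^2$. Each block is optimal immediately after its update. By (A.1), $F$ thus has a subgradient at $\beta'$ whose blocks all have norm at most $\frac14\sum_g\|d_g\|_2\le C\sqrt{GD}$. Hence $\mathcal E_{k+1}\le C\sqrt{GD}\,|\beta'-\widehat\beta|$, which proves (A.4).

For the gradient algorithm, let $P_g$ be the penalty on block $g$. Let $v_g$, $\varkappa_g\in[\kappa,1/4]$ and $d_g$ be the gradient, curvature and direction at its visit. Then

$$-v_g-\varkappa_gd_g\in\partial P_g(\beta_g+d_g),\tag{A.5}$$

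and consequently

$$\Delta_g:=v_g^Td_g+P_g(\beta_g+d_g)-P_g(\beta_g)\le-\kappa\|d_g\|_2^2.$$

A step of length $\alpha\le1$ changes $F$ by at most $\alpha\Delta_g+\alpha^2\|d_g\|_2^2/8$. The accepted length is therefore at least $\kappa$, and

$$D\ge c\sum_g|\Delta_g|\ge c\sum_g\|d_g\|_2^2.$$

The subgradient inequality for (A.5) also gives

$$v_g^T(\beta_g-\widehat\beta_g)+P_g(\beta_g)-P_g(\widehat\beta_g)\le|\Delta_g|+\tfrac14\|d_g\|_2\|\beta_g-\widehat\beta_g\|_2.$$

By (A.1), $\|v_g-\nabla_gR_n(\beta)\|_2\le C\sqrt{GD}$. Summing over $g$ and using the convexity of $R_n$ proves (A.4).

*Step 4: conclusion.* From (A.2), (A.4) and $D\le\Gamma N_0\mu^2$ we obtain $\mathcal E_k^2\le CGN_0^2\mu^2D$. Thus $1/\mathcal E_k$ increases by at least $c/(GN_0^2\mu^2)$ per sweep, which proves (a). Using (A.3) in place of (A.2) gives $\mathcal E_k\le CN_0GD$, which proves (b).

For the last assertion, apply Step 1 with $\Gamma=0$ at $\mu$ and at $\mu/q$, decreasing $c_1$ if necessary. The optimality of $\widehat\beta_{\lambda/q}$ gives

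$$\mathcal E_0\le(\mu/q-\mu)\,|\widehat\beta_{\lambda/q}-\widehat\beta_\lambda|\le CN_0\mu^2/q^2.\qquad\square$$

### A.2 Proof of Lemma 3.1

Put $\rho=b/a$, $\xi=\rho^{1/m}$ and, provisionally, $u_j=\xi^j$. Let $\kappa_l=1-2l/m$ and $U_{ij}=\kappa_{|i-j|}$, and define

$$D=-\sum_{l=1}^{m-1}\kappa_l\xi^{-l}.$$

Over this range of $l$, we have $\sum\kappa_l=0$ and $-\sum l\kappa_l=(m-1)(m-2)/6$. Expanding $\xi^{-l}$ gives $D=\frac16m\log(a/b)+O(1/m)$, so $D\in[2,6]$. Since $\kappa_{m-l}=-\kappa_l$ and $\xi^m=\rho$,

$$\sum_{i>j}U_{ji}u_i=-\rho\sum_{l=j}^{m-1}\kappa_l\xi^{j-l}=\rho\Big(Du_j+\sum_{i<j}U_{ji}u_i\Big).\tag{A.6}$$

We now modify $U$ so that it dominates a multiple of $\mathbf 1\mathbf 1^T$. Let $p_j=\max\{1-2(j-1)/m,0\}$ and $f_j=p_j-sp_j(1-p_j)$, where $s$ is chosen so that $f^Tu=0$. We have $s=O(1)$, because $u_j\in[1/2,1]$. Define $g$ in the same way from $p_{m+1-j}$.

The vector $f$ is supported on the first half of the indices and $g$ on the second half. Moreover, $f_1=g_m=1$, and both vectors have increments $O(1/m)$. The matrix $fg^T+gf^T$ has zero diagonal, and both of its triangular parts annihilate $u$.

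For $v\in\mathbb R^m$, let $V_j=v_1+\dots+v_j$ and $V=V_m$. Direct expansion and summation by parts give

$$v^TUv=\frac1m\sum_{j=1}^m(2V_j-V)^2,\qquad f^Tv=\frac{f_1+f_m}2V+\frac12\sum_{j<m}(f_j-f_{j+1})(2V_j-V).$$

The second identity also holds for $g$. Hence both $f^Tv$ and $g^Tv$ are within $C(v^TUv)^{1/2}$ of $V/2$. It follows that $2(f^Tv)(g^Tv)\ge V^2/4-C'v^TUv$ for an absolute constant $C'$. Define

$$B=\frac1D\Big\{(D-1)I+U+\frac1{C'}(fg^T+gf^T)\Big\}.$$

This matrix has unit diagonal and satisfies the bound in (3.2). By (A.6), $L^Tu=\rho(I+L)u$.

Put $\varphi=(I+L)u/a$, and rescale $u$ and $\varphi$ together so that $u^T\varphi=1$. Then $u^TBu=a+b$. Since $c(\mathbf 1^Tu)^2\le u^TBu\le(\mathbf 1^Tu)^2$, we obtain $c/m\le u_j\le C/m$ and $|\varphi_j|\le C$.

Finally, $\varphi_1=u_1/a$ and $\varphi_m=0$. For $1<j<m$, we have $bD\varphi_j=\sum_{l=1}^{m-j}\kappa_lu_{j+l}$. The partial sums $\sum_{l=1}^i\kappa_l=i(m-i-1)/m$ are at least $(m-2)/m$ for $1\le i\le m-2$. Since $u$ is positive and decreasing, summation by parts gives $\varphi_j\ge c/m$. $\square$

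### A.3 Proof of Lemma 3.2

*Parameters.* Put $f_k=\sin\{k\pi/(3M)\}/\sin(\pi/3)$, and abbreviate $e=f_1$ and $f=f_{M-1}$. Then

$$e\asymp1/M,\qquad f=1-e/2+O(e^2),\qquad f^2+fe+e^2=1.$$

Let $\sigma=\exp(-10/m)$, and let $r\in(0,1)$ solve

$$1-r^2=re(\sigma^{-2}-\sigma^2).\tag{A.7}$$

Thus $1-r=O(1/(mM))$.

The batches are labelled $i^+$ and $i^-$, with $i$ modulo $3$. They are visited in the order

$$0^+,\ 2^-,\ 1^+,\ 0^-,\ 2^+,\ 1^-.$$

Their parameters depend only on the sign:

$$a_+=1,\qquad b_+=\sigma^2,\qquad a_-=\sigma^2+rf(1-\sigma^2),\qquad b_-=r^2\sigma^2.$$

In both cases $m\log(a/b)=20+O(e+1/m)$, so Lemma 3.1 applies. For $i\ne j$, put $Q(i^+,j^+)=\sigma$ and $Q(i^-,j^-)=r^2\sigma$. Put $Q(i^+,(i+l)^-)=-\chi_l$, where

$$\chi_0=\sigma^2+rf,\qquad\chi_1=\sigma-re/\sigma,\qquad\chi_2=\sigma r(f+e).$$

Equation (A.7) is equivalent to

$$r^2\sigma-\chi_1=r\sigma^3e.\tag{A.8}$$

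The initial state $z^1$ has amplitude one on $0^+$ and $0^-$, and zero elsewhere.

*Condition (S1).* Up to errors $O(e^2+1/m)$, both same-sign blocks of $Q$ equal $I+\mathbf 1\mathbf 1^T$, and

$$(\chi_0,\chi_1,\chi_2)=(2-e/2,\ 1-e,\ 1+e/2).$$

All blocks are circulant, so the Fourier transform on $\mathbb Z_3$ splits $Q$ into three $2\times2$ matrices. Up to errors of the same order, their eigenvalues are $4\pm(4-e)$ and, twice, $1\pm(1-e/4)$. Hence $Q\succeq(e/5)I$ when $C\le M\le cm$. Also, $(z^1)^TQz^1=e+O(e^2+1/m)$.

*The orbit.* The orbit consists of phases. At the start of a phase, only $i^+$ and $i^-$ are non-zero. They have a common amplitude, which we take to be one by homogeneity. A *round* consists of the six visits

$$i^+,\ (i+2)^-,\ (i+1)^+,\ i^-,\ (i+2)^+,\ (i+1)^-.$$

We claim that after $k\le M$ rounds, the batches $i^\pm$ have amplitude $x_k=r^kf_{M-k}$, the batches $(i+1)^\pm$ have amplitude $y_k=\sigma r^kf_k$, and the other two are zero.

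Write $(x,y)$ and $(x',y')$ for consecutive values of this sequence. The addition formula for the sine gives

$$x'=rfx-(re/\sigma)y,\qquad y'=\sigma rex+r(f+e)y,\tag{A.9}$$

or equivalently

$$rx=(f+e)x'+(e/\sigma)y',\qquad ry=-\sigma ex'+fy'.\tag{A.10}$$

The table lists the values of $\gamma$ for the claimed updates. The first three rows follow from (A.9) and the last three from (A.10), together with (A.8) and $f^2+fe+e^2=1$.

| Visit | Expression for $\gamma$ | Value |
|---|---|---|
| $i^+$ | $x'+\sigma^2x+\sigma y-\chi_0x-\chi_1y$ | $0$ |
| $(i+2)^-$ | $r^2\sigma(x+y)-\chi_2x'-\chi_1y$ | $re(y'+\sigma^3y)$ |
| $(i+1)^+$ | $y'+\sigma^2y+\sigma x'-\chi_2x-\chi_0y$ | $0$ |
| $i^-$ | $a_-x'+b_-x+r^2\sigma y-\chi_0x'-\chi_2y'$ | $0$ |
| $(i+2)^+$ | $\sigma(x'+y')-\chi_1x'-\chi_2y$ | $re(x'/\sigma+\sigma^2x)$ |
| $(i+1)^-$ | $a_-y'+b_-y+r^2\sigma x'-\chi_1x'-\chi_0y'$ | $0$ |

All amplitudes are non-negative, so (3.3) holds at every visit. This proves the claim.

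After $M$ rounds, $x_M=0$ and $y_M=\sigma r^M$. The next two visits are to $i^+$ and $(i+2)^-$. Both batches stay at zero, with $\gamma=rey_M/\sigma$ and $\gamma=r\sigma^3ey_M$ respectively. A new phase then begins, with $i+1$ in place of $i$.

Condition (S2) follows from these formulae. At any time in a phase, one of the two signs has amplitudes $(x_k,y_k)$ for some $k$. Their sum is at least $\sigma r^M$, because $f_{M-k}+f_k\ge1$. A phase lasts at least $M$ cycles and multiplies the amplitude by $\sigma r^M\ge\exp(-C/m)$. This proves (S3). $\square$

### A.4 Proof of Proposition 3.1

*Definition of the problem.* We choose a large absolute constant $C_1$ and then a small absolute constant $c_0$. Put

$$\zeta_0=c_0\zeta,\qquad Z=\zeta_0N,\qquad\alpha=\tfrac35(1-\zeta_0),$$

and let $t\ge C_1\zeta_0N^2$. Let $\delta=c\zeta_0\exp\{-CT/(mM)\}$, with $C$ from (S3) and $c$ small.

In the order of a sweep, the predictors are a *starter* $s$, two *pairs*, the batches, a set $W$ of $N$ predictors, and padding. The set of all batch predictors is denoted by $\mathcal D$. Correlations within $\mathcal D$ are as in Section 3.1. The other non-zero off-diagonal entries of $A$ are as follows.

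- The two members of a pair have correlation $1/5$.
- The starter has correlation $\alpha$ with the first member of each pair.
- Every predictor in $W$ has correlation $1/\{(1+\delta)N\}$ with every predictor in $\mathcal D$.
- The vector of correlations between the starter and batch $v$ is $\psi_v\varphi_v/t$.

Here

$$\psi_v=Z\Big(\gamma_v^1-a_vz_v^1-\sum_{w\text{ before }v}Q_{vw}z_w^1\Big),$$

with $\gamma_v^1=0$ if $z_v^1>0$ and $\gamma_v^1=1/M$ otherwise. Note that $|\psi_v|\le CZ$.

Let $S$ consist of the pairs and $W$. Let $\bar\theta$ vanish outside $S$, equal $\delta$ on $W$, and equal

$$(w_1,w_2)=\Big(\frac{t+\zeta_0}{2\alpha},\ 5\alpha t\Big)$$

on each pair. Obtain $\theta^*$ from $\bar\theta$ by adding $5/6$ on the pairs and $1$ on $W$.

*Positive definiteness.* For any $\theta$, write $\theta_v$ for its part in batch $v$, and put $z_v=\varphi_v^T\theta_v$ and $\theta_v^\perp=\theta_v-z_vu_v$. Since $B_vu_v=Q_{vv}\varphi_v$,

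$$\theta_{\mathcal D}^TA_{\mathcal{DD}}\theta_{\mathcal D}=z^TQz+\sum_v(\theta_v^\perp)^TB_v\theta_v^\perp\ge\frac cM\big\{\|z\|_2^2+(\mathbf 1^T\theta_{\mathcal D})^2\big\}.\tag{A.11}$$

The inequality uses (S1), $\mathbf 1^Tu_v\le C$ and $B_v\succeq c\mathbf 1\mathbf 1^T$.

The terms of $\theta^TA\theta$ involving $W$ sum to at least $\|\theta_W\|_2^2/2-2(\mathbf 1^T\theta_{\mathcal D})^2/N$. The block of the starter and the pairs is uniformly positive definite, since its Schur complement at $s$ is $1-2\alpha^2/(1-1/25)\ge1/4$. The cross term between the starter and the batches is at most $C|\theta_s|\|z\|_2/(C_1N)$ in absolute value. For large $C_0$ and $C_1$, it follows that

$$\theta^TA\theta\ge c\|\theta_{\mathcal D^c}\|_2^2+\tfrac12\theta_{\mathcal D}^TA_{\mathcal{DD}}\theta_{\mathcal D}.\tag{A.12}$$

Since $B_v\succeq I/2$ and $\|u_v\|_2^2\le C/M$, the identity in (A.11) also gives $A_{\mathcal{DD}}\succeq cI$. Thus $A\succeq cI$.

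*The minimizer.* Define $\mathsf g(\theta)=A(\theta-\theta^*)+\mathbf 1$. A positive coordinate is optimal when $\mathsf g_j=0$, and a zero coordinate is optimal when $\mathsf g_j\in[0,2]$. The vector $\mathsf g(\bar\theta)$ equals $0$ on $S$, $\zeta_0$ on the starter, $\delta/(1+\delta)$ on $\mathcal D$, and $1$ on the padding. This proves (a).

We also have $1+t\le\|A\theta^*\|_\infty\le1+Ct$. For small $c_0$, the upper bound is at most $1/q$ at $t=C_1\zeta_0N^2$. By continuity, we can choose $t$ with $\|A\theta^*\|_\infty=1/q$. Then $t\le1/q-1$.

*The iterates.* We verify the trajectory by induction on the updates. In the first sweep, the starter moves to $2\alpha w_1-\zeta_0=t$. The first member of each pair moves to $w_1+w_2/5-\alpha t=w_1$. The second member then moves to $w_2$.

Suppose that $\theta_W=0$, and change the coordinates of batch $v$ one at a time from $z_vu_v$ to $z_v'u_v$. By (3.2), immediately after its $j$th coordinate has been changed,

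$$\mathsf g_j=\varphi_{v,j}\Big(a_vz_v'+b_vz_v+\sum_{w\ne v}Q_{vw}z_w+\frac{\psi_v\theta_s}t\Big).\tag{A.13}$$

In the first sweep, take $z_v'=Zz_v^1$. The bracket then equals $Z\gamma_v^1$. In later sweeps, provided that $\theta_s=0$, take $Z$ times the slow orbit. The bracket then equals $Z$ times the corresponding value in (3.3). In both cases, $0\le\mathsf g_j\le CZ/M\le1$, and $\mathsf g_j=0$ whenever $z_v'>0$. These changes are therefore the exact coordinate minimizations.

From the second sweep on, the value of $\mathsf g_s$ at $\theta_s=0$ is $\zeta_0+\sum_v\psi_vz_v/t$. The sum is at most $CZ^2/t\le\zeta_0/2$ in absolute value. So the starter returns to zero and stays there, and the pairs remain at $(w_1,w_2)$.

When a predictor $j\in W$ is visited,

$$\mathsf g_j=-\delta+\frac{\mathbf 1^T\theta_{\mathcal D}}{(1+\delta)N}.$$

By (S2), (S3) and the choice of $\delta$, this lies in $[\delta,1]$ during the first $T$ sweeps. Hence $\theta_W$ stays zero, which completes the induction. By (S3), some batch is positive after each sweep. This proves (b).

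*The error.* Initially the error is $\bar\theta^TA\bar\theta/2\le Ct^2$. From the second visit of the starter until the end of sweep $T$, direct substitution gives

$$\mathcal F(\theta)-\mathcal F(\bar\theta)=\tfrac12z^TQz+\tfrac12N\delta^2,$$

where $z$ is the current vector of amplitudes. The lower bound in (c) follows from (S1) and (S3). The upper bound follows by evaluating at $z=Zz^1$ and using that the error never increases. $\square$

### A.5 Proof of Lemma 3.3

Since $\lambda_{max}=\|X^T(y-\bar y\mathbf 1)\|_\infty$, we have $4\mu/\tau=1+O(\omega)$. At $\theta=0$, the gradient of $4R_n/\tau^2$ is $(0,-A\theta^*)$ up to $O(\omega)$ in each coordinate.

On any fixed $\ell_1$-ball, all fitted variances are $1/4+O(\omega)$. Since $n^{-1}\sum_i|x_{ij}x_{il}|\le1$, the Hessian of $4R_n/\tau^2$ differs entrywise from $\mathrm{diag}(1,A)$ by $O(\omega)$. Integration proves (a).

Apply these estimates on the ball of radius $2\Lambda+1/q+2$. This ball contains a unit neighbourhood of the unperturbed coordinate update. Along a coordinate, $\mathcal F$ has curvature one. The exact logistic update therefore lies within $O(\omega)$ of the unperturbed one, and it satisfies the optimality condition for $\mathcal F$ up to $O(\omega)$.

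The same holds for the full step of the gradient algorithm, whose curvature in these coordinates is $\varkappa=1+O(\omega)$. Let $d$ be its direction, and let $\Delta\le-\varkappa d^2$ be the Armijo quantity. The full step changes the objective by at most $\Delta+0.6\varkappa d^2\le0.4\Delta$. It is therefore accepted, which proves (b). $\square$

### A.6 Proof of Theorem 2.2 and Corollary 2.1

Let $N=N_0-4$ and $M=\lfloor N/C_0\rfloor$. Let $m$ be the largest even integer with $6m\le G-N_0-1$. For large $C_0$ and $N_0$, we have $m\ge G/13$, $C\le M\le cm$ and $mM\asymp N_0G$. Apply Proposition 3.1 to the orbit of Lemma 3.2.

We first show that all conclusions hold for any dataset with sufficiently small $\omega$.

By Lemma 3.3(a), the minimizer restricted to $J=S\cup\{0\}$ tends to $\bar\theta$ as $\omega\to0$. For small $\omega$ it satisfies the remaining optimality conditions with margin $\delta/4$, so it is a global minimizer. All minimizers have the same linear predictor, by strict convexity of the logistic loss. They therefore have the same gradient and vanish outside $J$. The columns in $J$ are linearly independent, so the minimizer is unique. This proves (a).

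Coordinate minimization of $\mathcal F$ plus a linear term is continuous in the current point and in that term. By Lemma 3.3(b), the first $T$ sweeps converge to those of Proposition 3.1 as $\omega\to0$. For small $\omega$, positive coordinates remain positive. The coordinates in $W$ remain exactly zero, because of the margin $\delta$. This proves (b). Statement (c) follows from Lemma 3.3(a), since $\tau^2/4=(4+O(\omega))\mu^2$.

For (B1), take the vector $\beta^0$ corresponding to $\theta^*$. Its gradient is $O(\omega\mu)$, and its linear predictor is $O(\omega)$. By (A.12),

$$\|h\|_n^2\ge c\|h_J\|_2^2-\omega|h|^2,$$

which gives (B2) for small $\omega$. Finally, $KN_0\mu\le N_0\omega$.

It remains to find data with small $\omega$.

*Case (II).* Let $x=A^{1/2}\varepsilon$, where $\varepsilon$ has independent uniform signs. Generate $y$ from the logistic model with coefficients $\tau\theta^*$ and no intercept. Then $|x_j|\le\sqrt G$, and (A1)–(A3) hold. We have $\mathbb Ey=1/2$, and $4\tau^{-1}\mathbb E[x(y-1/2)]\to A\theta^*$ as $\tau\to0$. Fix a sufficiently small $\tau$ and apply the law of large numbers.

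*Case (I).* We use the following theorem of Barvinok (1995) and Pataki (1998). If $k$ linear equations have a positive semidefinite solution, then they have one whose rank $r$ satisfies $r(r+1)/2\le k$.

Apply it to $B_v-c\mathbf 1\mathbf 1^T$, fixing the diagonal and the first two identities in (3.2). These are $3m$ equations. We obtain a replacement for $B_v$ which has rank at most $\sqrt{6m}+1$ and still dominates $c\mathbf 1\mathbf 1^T$. The proof of Proposition 3.1 used $B_v\succeq I/2$ only to deduce $A\succeq cI$ from (A.12). Everything else, including (A.12), remains valid.

The range of $A_{\mathcal{DD}}$ is contained in the direct sum of the ranges of the $B_v$. There are at most $N_0+12$ other predictors. Hence $A$ now has rank at most $C(N_0+\sqrt G)$.

Take an even $n\ge\mathrm{rank}(A)+2$ and a response vector with $n/2$ ones. Choose a centred matrix $\widetilde X$ with $\widetilde X^T\widetilde X=nA$. For small $\tau$, there is a vector $w$, orthogonal to $\mathbf 1$ and to the columns of $\widetilde X$, such that $v=\tau\widetilde X\theta^*/4+w$ has squared length $n/4$. Let $O$ be an orthogonal matrix which fixes $\mathbf 1$ and maps $v$ to $y-\mathbf 1/2$, and put $X=O\widetilde X$. The last three terms of (3.5) vanish. Thus $\omega\le\tau\sqrt n$, which can be made arbitrarily small. This proves the theorem.

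For the corollary, the upper bound is Theorem 2.1(b). If $q\ge1/2$, Theorem 2.2(c) and monotonicity give

$$\mathcal E_k/\mathcal E_0\ge cN_0^{-3}\exp\{-Ck/(N_0G)\},\qquad k\le T.$$

If $\epsilon N_0^4$ is small enough, the prefactor is at least $\epsilon^{3/4}$. Taking $T=\lceil N_0G\log(1/\epsilon)\rceil$ gives the lower bound. $\square$

### A.7 Proof of Theorem 2.3

Constants in this proof may depend on $q$. Let $m$ be the largest even integer not exceeding $m_*/5$. Apply Proposition 3.1 to the orbit (3.4), with $M=1$, $N=\lceil C_0\rceil$ and $T=m$. Then $\zeta_0$, $Z$, $t$, $\delta$ and all non-zero amplitudes up to sweep $T$ lie between positive constants.

Use the model of case (II) with $\tau=m^{-4}$. The padding predictors are independent signs, so $|x_j|\le\sqrt{5m}$ for every $j$. By Hoeffding's inequality and a union bound, with probability at least $1-1/n$ all empirical first and second moments of $(x,y)$ are within

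$$Cm\sqrt{\log(nG)/n}\le Cm^{-15/2}$$

of their expectations. Taylor's formula gives $\|4\tau^{-1}\mathbb E[x(y-1/2)]-A\theta^*\|_\infty\le C\tau\sqrt m$. Hence, after standardization, $\omega\le Cm^{-7/2}$.

The restriction of $\mathcal F$ to $J$ is strongly convex and has bounded dimension. The restricted logistic minimizer is therefore within $O(\omega)$ of $\bar\theta$. Part (a) now follows as in Section A.6.

For (b), Lemma 3.3 allows us to study coordinate descent on $\mathcal F$ with each $\mathsf g_j$ perturbed by at most $\omega'=C\omega$. Put $z_v=\varphi^T\theta_v$. Call a batch *empty* if its first $m-1$ coordinates are zero and its last coordinate lies in $[0,\omega']$. Since $\varphi_m=0$, an empty batch has $z_v=0$. Call a batch *loaded* if it is positive and $\|\theta_v-z_vu\|_1\le Cm\omega'$.

We show by induction that the batches are empty and loaded in the same sequence as on the exact orbit. At the same time, we show that $W$ and the padding stay at zero, as does the starter from its second visit on.

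*Entering.* Suppose that batch $i$ is loaded and the empty batch $i+1$ is visited. As long as its updates are positive, its new coefficients solve

$$(I+L)\theta_{i+1}=\rho z_i\varphi+v,\qquad\|v\|_\infty\le2\omega'.$$

The symmetric part of $I+L$ is $(I+B)/2\succeq I/2$. So $I+L$ and its leading principal submatrices have inverses of norm at most $2$. The deviation from $\rho z_iu$ therefore has Euclidean norm at most $4\sqrt m\,\omega'=o(1/m)$. By induction over the coordinates, all updates are indeed positive. The batch is loaded, and

$$z_{i+1}=\rho z_i+O(m\omega').\tag{A.14}$$

The constants in this step do not depend on earlier errors.

*Leaving or staying empty.* Suppose that the first $j-1$ coordinates of the visited batch have been set to zero. At $\theta_j=0$, the perturbed value of $\mathsf g_j$ is $\varphi_j\gamma+O(m\omega')$. Here $\gamma=z_i$ for batch $i+2$, and $\gamma=\rho(z_i-z_{i+1})$ for batch $i$. In both cases $\gamma\ge c/m$, using (A.14) in the second.

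For $j<m$, we have $\varphi_j\gamma\ge c/m^2$, whereas $m\omega'=O(m^{-5/2})$. The perturbed value thus lies in $(0,2)$, and the coordinate is set to zero. For $j=m$, the unperturbed value is exactly zero, so the new coordinate lies in $[0,\omega']$. The batch is empty.

*The remaining updates.* In the first sweep the starter equals $t+O(\omega')$. The two arguments above then apply with the bracket in (A.13). The intercept stays within $O(\omega')$ of zero. The pairs stay within $O(\omega')$ of $(w_1,w_2)$, because an update passes on only one fifth of the partner's error.

There are $O(m)$ entries in $m$ sweeps. By (A.14), all amplitudes remain within $O(m^2\omega')=o(1)$ of their exact values. The conditions that keep $W$, the padding and the starter at zero have constant margins, so they continue to hold. The iterates also stay in a fixed $\ell_1$-ball, as Lemma 3.3 requires. This completes the induction.

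The first $m$ sweeps are thus within $o(1)$ in $\ell_1$-norm of the exact ones. The claims about the selected predictors follow at once. Proposition 3.1(c) and Lemma 3.3(a) give $\mathcal E_m\ge c\mathcal E_0$, and the error is non-increasing. $\square$

## References

Agarwal, A., Negahban, S. and Wainwright, M. J. (2012) Fast global convergence of gradient methods for high-dimensional statistical recovery. *The Annals of Statistics*, **40**, 2452–2482.

Barvinok, A. I. (1995) Problems of distance geometry and convex properties of quadratic maps. *Discrete and Computational Geometry*, **13**, 189–202.

Beck, A. and Tetruashvili, L. (2013) On the convergence of block coordinate descent type methods. *SIAM Journal on Optimization*, **23**, 2037–2060.

Bühlmann, P. and van de Geer, S. (2011) *Statistics for High-Dimensional Data*. Springer.

Cryer, C. W. (1971) The solution of a quadratic programming problem using systematic overrelaxation. *SIAM Journal on Control*, **9**, 385–392.

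Friedman, J., Hastie, T. and Tibshirani, R. (2010) Regularization paths for generalized linear models via coordinate descent. *Journal of Statistical Software*, **33**, 1–22.

Gladin, E. and Ibodova, E. (2026) Boundary geometry and global rates of cyclic coordinate descent for SVM duals. arXiv:2609.39240.

Hong, M., Wang, X., Razaviyayn, M. and Luo, Z.-Q. (2017) Iteration complexity analysis of block coordinate descent methods. *Mathematical Programming*, **163**, 85–114.

Klopfenstein, Q., Bertrand, Q., Gramfort, A., Salmon, J. and Vaiter, S. (2020) Model identification and local linear convergence of coordinate descent. arXiv:2010.11825.

Li, X., Zhao, T., Arora, R., Liu, H. and Hong, M. (2018) On faster convergence of cyclic block coordinate descent-type methods for strongly convex minimization. *Journal of Machine Learning Research*, **18**(184), 1–24.

Meier, L., van de Geer, S. and Bühlmann, P. (2008) The group lasso for logistic regression. *Journal of the Royal Statistical Society Series B*, **70**, 53–71.

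Oswald, P. and Zhou, W. (2017) Random reordering in SOR-type methods. *Numerische Mathematik*, **135**, 1207–1220.

Pataki, G. (1998) On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Mathematics of Operations Research*, **23**, 339–358.

Richtárik, P. and Takáč, M. (2014) Iteration complexity of randomized block-coordinate descent methods for minimizing a composite function. *Mathematical Programming*, **144**, 1–38.

Saha, A. and Tewari, A. (2013) On the nonasymptotic convergence of cyclic coordinate descent methods. *SIAM Journal on Optimization*, **23**, 576–601.

Sun, R. and Ye, Y. (2021) Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version. *Mathematical Programming*, **185**, 487–520.

Tseng, P. and Yun, S. (2009) A coordinate gradient descent method for nonsmooth separable minimization. *Mathematical Programming*, **117**, 387–423.

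Xiao, L. and Zhang, T. (2013) A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM Journal on Optimization*, **23**, 1062–1091.

Yuan, M. and Lin, Y. (2006) Model selection and estimation in regression with grouped variables. *Journal of the Royal Statistical Society Series B*, **68**, 49–67.

Zhao, T., Liu, H. and Zhang, T. (2018) Pathwise coordinate optimization for sparse learning: algorithm and theory. *The Annals of Statistics*, **46**, 180–218.
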